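# How Many Observations Must Each Machine Hold? Sharp Convergence Thresholds for Distributed Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Large-scale expectile regression can be fitted by letting every machine minimize a penalized gradient-enhanced loss and averaging the minimizers. The iteration has no step size, but it can fail when machines hold too few observations. In this paper, we determine how many are needed when the local sample size $n$ is proportional to the dimension $p$ and the number of machines grows. Under arbitrary heterogeneity, the iteration at expectile level $\tau$ converges from every starting value once $n/p>1/\min(\tau,1-\tau)$, with either the SCAD or the adaptive LASSO penalty. For centered Gaussian covariates, independent errors and a vanishing penalty, the threshold drops to $1+1/\{4\tau(1-\tau)\}$. Both thresholds are sharp. For location-scale models we also obtain the exact local rate and the local threshold of each error distribution.

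**INDEX TERMS** Expectile regression, distributed learning, gradient-enhanced loss, global convergence, phase transition, SCAD, adaptive LASSO.

## I. INTRODUCTION

When a dataset is spread over many machines, gradients are cheap to transmit and Hessians are not. A standard response is to correct each local loss by a linear term so that its gradient agrees with the global one. This idea underlies the DANE algorithm of Shamir *et al.* [14], the surrogate likelihood methods of Jordan *et al.* [9] and Wang *et al.* [16], and the gradient-enhanced loss (GEL) of Fan *et al.* [6].

Pan and Liu [12] applied the GEL to expectile regression [11] with the SCAD [7] and adaptive LASSO [19] penalties. In their scheme all machines work in parallel, and the results are averaged without damping. They studied oracle properties in fixed dimension. Their scheme raises a further question. The curvature of the expectile loss jumps between $\tau$ and $1-\tau$, so a machine that sees few heavily weighted residuals takes too long a step. How many observations per parameter does level $\tau$ require, and does heterogeneity change the answer?

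Existing theory gives sufficient conditions for smoother losses. Fan *et al.* [6] proved convergence of the undamped iteration for twice continuously differentiable losses, provided the Hessians differ by less than the local strong convexity constant. Even for least squares with standard Gaussian covariates and many machines, this condition amounts to $n>16p$. They noted that the required sample size depends on unknown structural parameters, and they added a proximal term. Yuan and Li [17] obtained global convergence for nonquadratic losses by adding a line search.

Exact calculations are available when the local problems are quadratic. The bias of averaged inverse Hessians is studied in [1], [3], [18], and Dobriban and Sheng [4] used deterministic equivalents to analyze distributed least squares. In particular, the threshold $n=2p$ for unpenalized least squares can be read off from the mean of the inverse Wishart distribution. These calculations do not describe a nonquadratic local problem, whose curvature depends on its own solution. To our knowledge, no sharp sample-size threshold for global convergence has been published for a nonquadratic loss.

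We obtain two such thresholds, one for arbitrary heterogeneity and one for independent errors. They depend only on $\tau$, so they can be checked before any computation. The first proof reduces descent of the global objective to a bound on one random projection, which we evaluate by leave-one-out arguments of the kind used in [5]. The second combines Gordon's escape theorem [8] with a Gaussian reflection.

Section II defines the iteration, and Section III states the results. Section IV tabulates the thresholds, and Section V discusses their scope. Proofs are collected in the Appendix.

## II. DISTRIBUTED ESTIMATION BY AVERAGING GEL MINIMIZERS

Machine $j=1,\dots,m$ holds $(x_{ji},y_{ji})\in\mathbb R^p\times\mathbb R$ for $i=1,\dots,n$. The $N=nm$ observations are independent copies of $(x,y)$. Fix $\tau\in(0,1)$ and put
$$a=\min(\tau,1-\tau),\qquad b=1-a.$$
Let $w(u)=\tau$ for $u>0$ and $w(u)=1-\tau$ otherwise. We normalize the expectile loss as $\rho_\tau(u)=w(u)u^2/2$, with derivative $\psi(u)=w(u)u$. The local and global losses are
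$$Q_j(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_{ji}-x_{ji}^{\mathrm T}\beta),\qquad Q_N=\frac1m\sum_{j=1}^mQ_j .$$

Given $\beta^{(t)}$, one round computes
$$\beta^{(t+1),j}=\arg\min_\beta\Big\{Q_j(\beta)+\big\langle\nabla Q_N(\beta^{(t)})-\nabla Q_j(\beta^{(t)}),\beta\big\rangle+P_t(\beta)\Big\},\tag{2.1}$$
$$\beta^{(t+1)}=T(\beta^{(t)}):=\frac1m\sum_{j=1}^m\beta^{(t+1),j}.\tag{2.2}$$
We take the minimization in (2.1) to be exact and use the two penalties of [12].

For the adaptive LASSO, $P_t(\beta)=\lambda\sum_k\omega_k|\beta_k|$, where $\lambda\ge0$ and $\omega_k\ge0$ may depend on the data. The global objective is $F=Q_N+P_t$, with minimizer $\widehat\beta^{(AL)}$. We set $\Lambda=\lambda\|\omega\|_2$.

For SCAD, the global objective is $F=Q_N+\sum_kp_\lambda(|\beta_k|)$. Here $P_t(\beta)=\sum_kp_\lambda'(|\beta_k^{(t)}|)|\beta_k|$ is the local linear approximation [20], and we set $\Lambda=\lambda\sqrt p$. We use only that $p_\lambda$ is nonnegative, concave and continuously differentiable on $[0,\infty)$, with $0\le p_\lambda'\le\lambda$.

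The unpenalized minimizer of $Q_N$ is denoted by $\widehat\beta$.

## III. ASYMPTOTIC PROPERTIES

Let $\Sigma=\mathrm E[xx^{\mathrm T}]$ and $z=\Sigma^{-1/2}x$. Distances between parameters are measured by $\|u\|_\Sigma=(u^{\mathrm T}\Sigma u)^{1/2}$. In the following conditions, $K$ does not depend on $n$.

**(C1)** $p\to\infty$, $n/p\to\gamma\in(1,\infty)$, $m\to\infty$ and $\log m=o(n)$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and

- (i) $\mathrm E\exp\{(v^{\mathrm T}z)^2/K\}\le2$ for all unit vectors $v$;
- (ii) $\sup_{\|A\|\le1}\mathrm E|z^{\mathrm T}Az-\operatorname{tr}A|=o(p)$;
- (iii) $\mathrm P\{\lambda_{\min}(n^{-1}\sum_{i=1}^{n-1}z_iz_i^{\mathrm T})<1/K\}\le Ke^{-n/K}$.

**(C3)** $y=x^{\mathrm T}\beta_0+\epsilon$, where $\mathrm E[\psi(\epsilon)\mid x]=0$, $\mathrm E[\epsilon^2\mid x]\le K$, and $\sup_n\mathrm P(|\epsilon|\le s)\to0$ as $s\downarrow0$.

*Remark 1:* Parts (i)–(iii) hold if $z$ has i.i.d. centered sub-Gaussian coordinates; part (iii) is then the smallest singular value bound of [13]. They also hold if $z$ consists of one sub-Gaussian variable, such as an intercept or a scaled dummy, and an independent standard Gaussian vector. For (iii), write the design as $(z^0,Z)$ and let $P$ project orthogonally to $z^0$. Then $\|tz^0+Zu\|\ge\max(\|PZu\|,\,|t|\|z^0\|-\|Zu\|)$, and the usual bounds on Gaussian singular values apply.

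We say that the iteration *converges from a set* $\Omega$ if there are constants $C$ and $c_0<1$ such that, with probability tending to one, the following holds for all $\beta^{(0)}\in\Omega$ simultaneously. For the adaptive LASSO,
$$\|\beta^{(t)}-\widehat\beta^{(AL)}\|_\Sigma\le Cc_0^{\,t}\,\|\beta^{(0)}-\widehat\beta^{(AL)}\|_\Sigma\qquad\text{for all }t.\tag{3.1}$$
For SCAD, the iterates are bounded, $F(\beta^{(t)})$ converges, and every limit point is a stationary point of $F$. Convergence is *global* if $\Omega=\mathbb R^p$.

When $\Lambda\xrightarrow{\mathrm P}0$, we call the iteration *unstable* if there are constants $C,r>0$ for which the following has probability tending to one. For every $s\in(C\Lambda,r)$, some starting value at distance $s$ from $\widehat\beta$ produces an iterate at distance more than $r$ from $\widehat\beta$. Thus a consistent initial estimator can be made inconsistent. For the adaptive LASSO, instability rules out (3.1).

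Define
$$\gamma_{\rm het}=\frac1{\min(\tau,1-\tau)},\qquad \gamma_{\rm ind}=1+\frac1{4\tau(1-\tau)} .$$

### A. ARBITRARY HETEROGENEITY

*Theorem 1 (Threshold Under Arbitrary Heterogeneity):* Assume (C1).

(I) *Convergence:* If $\gamma>\gamma_{\rm het}$ and (C2) holds, the iteration converges globally, and $F(\beta^{(t)})$ is nonincreasing. The conditional law of $y$ given $x$ is arbitrary, and the conclusion holds for all $\lambda$ and $\omega$ simultaneously.

(II) *Sharpness:* If $\gamma<\gamma_{\rm het}$, there is a model satisfying (C2) and (C3) in which the iteration is unstable whenever $\Lambda\xrightarrow{\mathrm P}0$.

*Remark 2:* Part (I) requires neither a linear model nor any moment of $y$. The model in part (II) has a dummy variable for a small subgroup whose errors are skewed in the opposite direction from the rest.

### B. LOCATION-SCALE HETEROGENEITY

In a location-scale model, $\pi=\mathrm P(\epsilon>0\mid x)$ is constant. Let $h=\tau\pi+(1-\tau)(1-\pi)$ be the mean curvature. Define $\kappa>0$ and $\varrho$ by
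$$\mathrm E\,\frac{\kappa w(\epsilon)}{1+\kappa w(\epsilon)}=\frac1\gamma,\qquad \varrho=\gamma\kappa h-1,\tag{3.2}$$
and let
$$\gamma(h)=\frac{h-2ab+\sqrt{(h-2ab)^2+4abh^2}}{h^2}.\tag{3.3}$$
This is the only root in $(1,\infty)$ of $(\gamma h-1)^2=4ab(\gamma_{\rm ind}-\gamma)$. Hence $\gamma(h)\le\gamma_{\rm ind}$, with equality exactly when $h=1/\gamma_{\rm ind}$.

*Theorem 2 (Exact Local Rate):* Assume (C1)–(C3), $\Lambda\xrightarrow{\mathrm P}0$, and $\mathrm P(\epsilon>0\mid x)=\pi$ for a fixed $\pi$.

(I) *Rate:* For each $\delta>0$ there are $r,C>0$ such that, with probability tending to one,
$$\|T(\beta)-\widehat\beta+\varrho(\beta-\widehat\beta)\|_\Sigma\le\delta\|\beta-\widehat\beta\|_\Sigma+C\Lambda\quad\text{whenever }\|\beta-\widehat\beta\|_\Sigma\le r .$$

(II) *Threshold:* If $\gamma>\gamma(h)$, then $0<\varrho<1$, and the iteration converges from a ball of fixed radius around $\beta_0$. If $\gamma<\gamma(h)$, then $\varrho>1$, and the iteration is unstable.

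*Remark 3:* Suppose the right tail of the noise is regularly varying with index $-\alpha$, where $\alpha>2$. Then $\pi/(1-\tau)\to\alpha-1$ as $\tau\to1$ [2]. Hence $h/(1-\tau)\to\alpha$, and (3.3) gives
$$(1-\tau)\gamma(h)\to2(\alpha-2)/\alpha^2 .$$
The most demanding tail index is $\alpha=4$. Below that value, heavier tails make the iteration more stable at extreme levels.

### C. INDEPENDENT ERRORS

Far from $\beta_0$, a positive fraction of the residuals can change sign in one step, and linearization no longer applies. Nevertheless, the largest local threshold is also a global one.

*Theorem 3 (Threshold Under Independent Errors):* Assume (C1)–(C3) and $\Lambda\xrightarrow{\mathrm P}0$. Let $x\sim\mathcal N(0,\Sigma)$, and let $\epsilon$ have a fixed law and be independent of $x$.

(I) *Convergence:* If $\gamma>\gamma_{\rm ind}$, the iteration converges globally for every such error law.

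(II) *Sharpness:* There is such an error law for which the iteration is unstable at every $\gamma<\gamma_{\rm ind}$.

*Remark 4:* Both thresholds equal $2$ at $\tau=1/2$, and $\gamma_{\rm het}/\gamma_{\rm ind}\to4$ as $\tau\to0$ or $1$. For SCAD, the condition $\Lambda\to0$ is compatible with the condition $\sqrt N\lambda\to\infty$ used in [12].

## IV. NUMERICAL VALUES OF THE THRESHOLDS

Table 1 evaluates the formulas of Section III; it involves no simulation. The values at $1-\tau$ are the same as those at $\tau$.

**TABLE 1.** Critical number of local observations per parameter.

| $\tau$ | $\gamma(h)$, normal errors | $\gamma(h)$, Laplace errors | $\gamma_{\rm ind}$ | $\gamma_{\rm het}$ |
|---|---|---|---|---|
| 0.50 | 2.00 | 2.00 | 2.00 | 2.00 |
| 0.70 | 2.19 | 2.19 | 2.19 | 3.33 |
| 0.90 | 3.77 | 3.68 | 3.78 | 10.00 |
| 0.95 | 6.26 | 6.08 | 6.26 | 20.00 |
| 0.99 | 24.40 | 26.25 | 26.25 | 100.00 |

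Familiar distributions nearly attain $\gamma_{\rm ind}$. For normal errors at the tabulated levels up to $0.95$, the regions of instability and global convergence are less than $0.01$ apart.

## V. CONCLUSION AND DISCUSSION

The averaged GEL iteration needs an explicit number of observations per parameter on each machine. That number is $\gamma_{\rm het}$ under arbitrary heterogeneity and $\gamma_{\rm ind}$ for Gaussian covariates with independent errors. Above these values, no proximal term, line search or good initial estimator is needed.

Several cases remain open. First, we assume $n>p$ and exact local minimization. When $p>n$, problem (2.1) can be unbounded below, and we do not analyze the finite ADMM loop used in [12]. Second, Theorems 1 and 2 allow an intercept, but Theorem 3 does not. Finally, for a given error law, we do not decide whether convergence is global when $\gamma(h)<\gamma\le\gamma_{\rm ind}$.

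## APPENDIX

## PROOF OF THEOREMS

We fix notation, establish seven lemmas, and then prove the theorems.

After a linear change of variables we may assume $\Sigma=I$. The function $P_t$ remains convex, and its subgradients have norm at most $C\Lambda$. Constants $C,\eta>0$ do not depend on $n$ and may change between lines. Constants multiplying a tolerance $\delta$ do not depend on $\delta$, although those in probability bounds and net sizes may. We write $\|\cdot\|$ for Euclidean and operator norms. The inner products $\langle\cdot,\cdot\rangle_n$ and $\langle\cdot,\cdot\rangle_N$ are divided by $n$ and $N$, with corresponding norms. Bernstein's inequality and net arguments are used as in [15].

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-n/C}$. Let $X_j$ be the design matrix of machine $j$. Let $\mathcal E_j$ be the event that $X_j^{\mathrm T}X_j/n$ and all its leave-one-out versions have eigenvalues in $[1/C,C]$. By (C2), $\mathcal E_j$ holds w.o.p., so $\mathcal E=\bigcap_j\mathcal E_j$ has probability tending to one. We repeatedly use the following principle.

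**(P)** Take a deterministic family of at most $e^{Cp}$ properties of a single machine, each holding w.o.p. with common constants. For any $\delta>0$, with probability tending to one, each property holds on all but at most $\delta m$ machines.

Indeed, the failure probability is at most $e^{Cp}2^m(Ce^{-n/C})^{\delta m}\to0$.

As a first application, for each $\delta>0$ there is $\theta>0$ such that, with probability tending to one,
$$\Big\|\frac1N\sum_{(j,i)\in J}x_{ji}x_{ji}^{\mathrm T}\Big\|\le\delta\quad\text{for all index sets with }|J|\le\theta N.\tag{A.1}$$
For a fixed unit $v$ and large $R$, Bernstein's inequality gives $n^{-1}\sum_i(v^{\mathrm T}x_{ji})^2\mathbf 1(|v^{\mathrm T}x_{ji}|>R)\le\delta'$ w.o.p. By (P), the quadratic form of the matrix in (A.1) is at most $\theta R^2+C\delta'$ on a $1/4$-net of the sphere. Taking $\delta'$ and then $\theta$ small proves (A.1).

Call $\phi:\mathbb R\to\mathbb R$ *admissible* if $\phi(0)=0$ and all its difference quotients lie in $[a,b]$. For a round started at $\beta$, the functions
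$$\phi_{ji}(u)=\psi(y_{ji}-x_{ji}^{\mathrm T}\beta+u)-\psi(y_{ji}-x_{ji}^{\mathrm T}\beta)$$
are admissible. They act on vectors coordinatewise. Write the local minimizers as $\beta-d_j$, and put $\bar d=m^{-1}\sum_jd_j$ and $g=\nabla Q_N(\beta)$. The optimality condition for (2.1) is
$$n^{-1}X_j^{\mathrm T}\phi_j(X_jd_j)=g+\xi_j,\qquad\xi_j\in\partial P_t(\beta-d_j).\tag{A.2}$$
On $\mathcal E_j$, the left side is Lipschitz and strongly monotone in $d_j$. Finally, put $D_{ji}=x_{ji}^{\mathrm T}d_j$, $\bar D_{ji}=x_{ji}^{\mathrm T}\bar d$, and
$$\mathcal A=\langle D,\phi(D)\rangle_N,\qquad\mathcal B=\frac1N\sum_{j,i}\int_0^{\bar D_{ji}}\phi_{ji}(u)\,du .$$

*Lemma 1:* On $\mathcal E$, suppose that $\mathcal A-\mathcal B\ge\eta\|D\|_N^2$ in every round. Then $F(\beta^{(t)})$ is nonincreasing, and the convergence conclusions of Section III hold.

*Proof of Lemma 1:* Multiply (A.2) by $d_j$ and use $\xi_j^{\mathrm T}d_j\le P_t(\beta)-P_t(\beta-d_j)$. Averaging and Jensen's inequality give
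$$\mathcal A\le g^{\mathrm T}\bar d+P_t(\beta)-P_t(\beta-\bar d).$$
Also, $Q_N(\beta)-Q_N(\beta-\bar d)=g^{\mathrm T}\bar d-\mathcal B$. By concavity, the SCAD penalty decreases at least as much as $P_t$. For both penalties, therefore,
$$F(\beta)-F(T(\beta))\ge\mathcal A-\mathcal B\ge\eta\|D\|_N^2.\tag{A.3}$$
Equation (A.2) also gives
$$\|\nabla Q_N(\beta-d_j)+\xi_j\|\le C\|d_j\|.\tag{A.4}$$

For the adaptive LASSO, the vector in (A.4) is a subgradient of the strongly convex function $F$. Thus $F(\beta-d_j)-\min F\le C\|d_j\|^2$, and averaging gives $F(T(\beta))-\min F\le C\|D\|_N^2$. Together with (A.3), this shows that $F(\beta^{(t)})-\min F$ decays geometrically. Each local minimizer is Lipschitz in $\beta$ and equals $\beta$ when $\beta=\widehat\beta^{(AL)}$. Hence $\|d_j\|\le C\|\beta-\widehat\beta^{(AL)}\|$ and $F(\beta^{(1)})-\min F\le C\|\beta^{(0)}-\widehat\beta^{(AL)}\|^2$. Strong convexity now yields (3.1).

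For SCAD, $F$ is nonnegative and coercive. By (A.3), the iterates are bounded, their objective values converge, and every $d_j\to0$. Passing to the limit in (A.4) along a convergent subsequence gives stationarity, because $p_\lambda'$ is continuous. ∎

*Lemma 2:* Let $\phi$ be admissible and $D,\bar D\in\mathbb R$. With $U=D-\bar D$ and $f=\phi(\bar D)+a\bar D$,
$$D\phi(D)-\int_0^{\bar D}\phi(u)\,du\ \ge\ aU^2+fU+f^2/4 .$$

*Proof of Lemma 2:* Equality holds if $a=b$, so let $\Delta=b-a>0$. The function $\Phi(u)=\int_0^u\{\phi(s)-as\}\,ds$ is convex with $\Delta$-Lipschitz derivative. By [10, Theorem 2.1.5],
$$\Phi(u')\ge\Phi(u)+\Phi'(u)(u'-u)+\{\Phi'(u')-\Phi'(u)\}^2/(2\Delta).$$
Add the cases $(u,u')=(\bar D,D)$ and $(D,0)$. With $\vartheta=\Phi'(\bar D)$ and $\zeta=\Phi'(D)$, we get
$$D\zeta-\Phi(\bar D)\ge\vartheta U+\frac{(\zeta-\vartheta)^2+\zeta^2}{2\Delta}\ge\vartheta U+\frac{\vartheta^2}{4\Delta}.$$
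Since $f=2a\bar D+\vartheta$, the left side of the lemma is at least $aU^2+fU+(2a\bar D^2+\vartheta^2/\Delta)/4$. As $2a+\Delta=1$, the Cauchy–Schwarz inequality gives $f^2\le2a\bar D^2+\vartheta^2/\Delta$. ∎

The next lemma uses an identity that is checked by clearing denominators. If a random variable $w\in\{a,b\}$ has mean $h$, and $k=\gamma h$ for some $\gamma>0$, then
$$\mathrm E\frac{w(k-2w)}{k+2w}=2k\,\mathrm E\frac{w}{k+2w}-h=\frac{h\{(\gamma h-1)^2+4ab(\gamma-\gamma_{\rm ind})\}}{(k+2a)(k+2b)}.\tag{A.5}$$

*Lemma 3:* Let $\phi_1,\dots,\phi_n$ be admissible, let $D,S\in\mathbb R^n$ with $S\ne0$, and let $L\in\mathbb R$. For some $h\in[a,b]$,
$$2\langle D,\phi(D)\rangle_n-\langle S,\phi(LS)\rangle_n\ge h\big\{(1-L)\|S\|_n^2-\gamma_{\rm ind}\|S-D\|_n^2\big\}.$$

*Proof of Lemma 3:* Choose $u_i,v_i\in[a,b]$ with
$$\phi_i(D_i)=u_iD_i,\qquad\phi_i(D_i)-\phi_i(LS_i)=v_i(D_i-LS_i).$$
Put $h=\sum v_iS_i^2/\sum S_i^2$, $k=\gamma_{\rm ind}h$ and $Y=S-D$. The left side minus the right side is the average of
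$$u_i(S_i-Y_i)(S_i-2Y_i)-v_iS_iY_i+kY_i^2 .$$
The minimum of this expression over $Y_i$ is $S_i^2R(u_i,v_i)$, where
$$R(u,v)=u-\frac{(3u+v)^2}{4(2u+k)}.$$
If $a=b$, then $R(u_i,v_i)=0$ and we are done. Otherwise, note that $R$ is concave, being a minimum of affine functions. The $S_i^2$-weighted mean of $R(u_i,v_i)$ is therefore at least
$$\min_{u,u'\in\{a,b\}}\frac{(b-h)R(u,a)+(h-a)R(u',b)}{b-a}.\tag{A.6}$$

Let $\mu_u=\gamma_{\rm ind}u/(k+2u)$, which increases with $u$. Since $a^2+6ab+b^2=4ab\gamma_{\rm ind}$, we have $R(u,v)=\mu_u(h-v)$ when $\{u,v\}=\{a,b\}$. Since $\gamma_{\rm ind}\ge2$, we also have
$$R(u,u)=\frac{u(k-2u)}{k+2u}\ge\mu_u(h-u).$$
If $u\ge u'$, the numerator in (A.6) is thus at least $(b-h)(h-a)(\mu_u-\mu_{u'})\ge0$. If $u=a$ and $u'=b$, the fraction equals (A.5) at $\gamma=\gamma_{\rm ind}$, which is nonnegative. ∎

For $f=0$ and weights independent of the covariates, the limit in the next lemma is the familiar deterministic equivalent; see [4]. We need dependent weights and exponential probability bounds.

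*Lemma 4:* Assume (C1) and (C2). On one machine, let $(x_i,w_i,f_i)$ be i.i.d., with $w_i\in[a,1]$ and $|f_i|\le|v_0^{\mathrm T}x_i|$ for a fixed unit vector $v_0$. For fixed $v$ with $\|v\|\le1$, define
$$\Gamma(w')=\max_u\Big[2v^{\mathrm T}u+\frac1n\sum_i\{2f_ix_i^{\mathrm T}u-w_i'(x_i^{\mathrm T}u)^2\}\Big].$$
Let $\kappa$ solve $\mathrm E[\kappa w/(1+\kappa w)]=1/\gamma$, and put
$$M=\mathrm E\frac{wxx^{\mathrm T}}{1+\kappa w},\qquad\tilde v=v+\mathrm E\frac{fx}{1+\kappa w},\qquad\Gamma_0=\mathrm E\frac{\kappa f^2}{1+\kappa w}+\tilde v^{\mathrm T}M^{-1}\tilde v .$$
For every $\delta>0$ there is $\theta>0$ such that, w.o.p., $|\Gamma(w')-\Gamma_0|\le\delta$ for all $w'\in[a,1]^n$ differing from $(w_i)$ in at most $\theta n$ places. The constants do not depend on $v$, $v_0$ or the conditional law of $(w,f)$.

*Proof of Lemma 4:* On $\mathcal E_1$, all maximizers, including the leave-one-out ones, have norm at most a constant $R$. Let $\Gamma^R$ be the maximum over $\|u\|\le R$ with weights $(w_i)$. Let $\Gamma^R_{(i)}$ omit the $i$th term, and let $u_{(i)}$ be a maximizer for it, chosen independently of observation $i$. Then
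$$2f_ix_i^{\mathrm T}u_{(i)}-w_i(x_i^{\mathrm T}u_{(i)})^2\le n(\Gamma^R-\Gamma^R_{(i)})\le f_i^2/a.\tag{A.7}$$
Given the other observations, both bounds are sub-exponential with bounded norm. The Doob martingale differences of $\Gamma^R$ therefore have conditional sub-exponential norm at most $C/n$. Bernstein's inequality gives
$$\mathrm P(|\Gamma^R-\mathrm E\Gamma^R|>\delta)\le2e^{-n\delta^2/C},\qquad 0<\delta\le1 .$$

The same bound holds if the weights in a fixed set $J$ are all replaced by $a$, or all by $1$. By (A.7), this changes the mean by at most $C|J|/n$. There are at most $e^{n\theta\log(e/\theta)}$ sets with $|J|\le\theta n$, and $\Gamma^R$ is monotone in each weight. A union bound with small $\theta$ reduces the lemma to showing $\mathrm E\Gamma^R-\Gamma_0\to0$. We prove this along an arbitrary sequence of permitted laws and vectors.

Let $A=\sum w_ix_ix_i^{\mathrm T}$, let $A_{(i)}$ omit term $i$, and put $k_i=x_i^{\mathrm T}A_{(i)}^{-1}x_i$. On $\mathcal E_1$, both $\|A_{(i)}^{-1}\|$ and $|\operatorname{tr}A_{(i)}^{-1}-\operatorname{tr}A^{-1}|$ are at most $C/n$. Hence (C2)(ii) gives $\mathrm E[\mathbf 1_{\mathcal E_1}|k_i-\operatorname{tr}A^{-1}|]\to0$. The Sherman–Morrison formula gives
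$$\sum_i\frac{w_ik_i}{1+w_ik_i}=p .$$
Monotonicity and the law of large numbers then imply $\operatorname{tr}A^{-1}-\kappa\xrightarrow{\mathrm P}0$, so $k_1-\kappa\xrightarrow{\mathrm P}0$.

On $\mathcal E_1$, the full maximizer $\hat u$ satisfies
$$\hat u-u_{(1)}=A_{(1)}^{-1}x_1(f_1-w_1x_1^{\mathrm T}\hat u),\qquad x_1^{\mathrm T}\hat u=\frac{x_1^{\mathrm T}u_{(1)}+k_1f_1}{1+k_1w_1}.$$
The first equation gives $\mathrm E[\mathbf 1_{\mathcal E_1}\hat u]=\bar u+o(1)$ in norm, where $\bar u=\mathrm Eu_{(1)}$. In the second, replacing $k_1$ by $\kappa$ causes an error tending to zero in $L^2$, because the terms have bounded fourth moments.

Now take expectations on $\mathcal E_1$ in
$$v=\frac1n\sum_ix_i(w_ix_i^{\mathrm T}\hat u-f_i),\qquad\Gamma^R=v^{\mathrm T}\hat u+\frac1n\sum_if_ix_i^{\mathrm T}\hat u .$$
Use exchangeability and the bound $\|\mathrm E[x_1Y]\|\le(\mathrm EY^2)^{1/2}$. The complement of $\mathcal E_1$ is negligible since $\Gamma^R$ is bounded in $L^2$. We obtain
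$$M\bar u=\tilde v+o(1),\qquad \mathrm E\Gamma^R=\tilde v^{\mathrm T}\bar u+\mathrm E\frac{\kappa f^2}{1+\kappa w}+o(1).$$
As $\|M^{-1}\|\le C$, the claim follows. ∎

*Lemma 5:* Assume (C1) and (C2). Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto
$$\mathcal U=\Big\{(X_1u_1,\dots,X_mu_m):\sum_ju_j=0\Big\}.$$
Fix $c>1/\gamma$. With probability tending to one, $\|\Pi f\|_N^2\le c\|f\|_N^2$ simultaneously for all functions
$$f(x,y)=(v^{\mathrm T}x)\Big\{a+\int_0^1w(y-x^{\mathrm T}\beta+sx^{\mathrm T}d)\,ds\Big\},\qquad v,\beta,d\in\mathbb R^p,$$
evaluated at the $N$ observations.

*Proof of Lemma 5:* We may take $\|v\|=1$, so that $\|f\|_N\ge1/C$ on $\mathcal E$. Fix $\delta>0$. Replace $v$ by a point $v_0$ of a $\delta$-net. The integrand is monotone in $s$, so replace the integral by a Riemann sum with $\lceil1/\delta\rceil$ terms. These changes cost at most $C\delta$ in $\|\cdot\|_N$.

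Each term of the sum is determined by a half-space of $\mathbb R^{p+1}$. Half-spaces and their pairwise symmetric differences have VC dimension $O(p)$. A class of VC dimension $V$ has a $\theta$-net in probability measure of size at most $(C/\theta)^{CV}$, and its expected uniform empirical deviation is at most $C\sqrt{V/N}$ [15, Section 8.3]. Since $p/N\to0$, with probability tending to one each half-space differs from a net element on at most $2\theta N$ observations. By (A.1), this replacement costs at most $\delta$ when $\theta$ is small.

Thus every $f$ lies within $C\delta$ of some $f_0$ in a deterministic family of size $e^{Cp}$, with $|f_0|\le|v_0^{\mathrm T}x|$. For such $f_0$, put $\mu=(1-1/\gamma)\mathrm E[f_0x]$ and
$$\Gamma_j=(X_j^{\mathrm T}f_0/n-\mu)^{\mathrm T}(X_j^{\mathrm T}X_j/n)^{-1}(X_j^{\mathrm T}f_0/n-\mu),$$
where $f_0$ is evaluated on machine $j$. For $U=(X_ju_j)_j\in\mathcal U$,
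$$\langle f_0,U\rangle_N=\frac1m\sum_j(X_j^{\mathrm T}f_0/n-\mu)^{\mathrm T}u_j\le\Big(\frac1m\sum_j\Gamma_j\Big)^{1/2}\|U\|_N .$$
Hence $\|\Pi f_0\|_N^2\le m^{-1}\sum_j\Gamma_j$.

Apply Lemma 4 with $w\equiv1$ and $v=-\mu$. Then $\kappa=1/(\gamma-1)$, $\tilde v=0$ and $\Gamma_0=\mathrm Ef_0^2/\gamma$. With Bernstein's inequality, this gives $\Gamma_j\le\|f_0\|_n^2/\gamma+\delta$ w.o.p. Also, $\Gamma_j\le C$ on $\mathcal E$. By (P), $\|\Pi f_0\|_N^2\le\|f_0\|_N^2/\gamma+C\delta$ throughout the family. Since $\Pi$ is a contraction, taking $\delta$ small proves the lemma. ∎

*Lemma 6:* Assume (C1)–(C3) and $\Lambda\xrightarrow{\mathrm P}0$. Let $H=\mathrm E[w(\epsilon)xx^{\mathrm T}]$, and define $M$ as in Lemma 4 with $w=w(\epsilon)$. Then $\|\widehat\beta-\beta_0\|\xrightarrow{\mathrm P}0$. For each $\delta>0$ there is $r>0$ such that, with probability tending to one, all $\beta$ with $\|\beta-\widehat\beta\|\le r$ satisfy
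$$\|T(\beta)-\widehat\beta-(I-M^{-1}H)(\beta-\widehat\beta)\|\le\delta\|\beta-\widehat\beta\|+C\Lambda,\tag{A.8}$$
$$\mathcal A\ge\bar d^{\mathrm T}M\bar d-\delta\|\bar d\|^2,\qquad2\mathcal B\le\bar d^{\mathrm T}H\bar d+\delta\|\bar d\|^2.\tag{A.9}$$
If $M^{-1}H-I=\operatorname{diag}(\varrho_1,\varrho_2,\dots,\varrho_2)$ with fixed $\varrho_1>1$ and $\varrho_2\ge0$, the iteration is unstable.

*Proof of Lemma 6:* We have $\mathrm E\|\nabla Q_N(\beta_0)\|^2\le Kp/N\to0$. Strong convexity on $\mathcal E$ gives the consistency of $\widehat\beta$.

Write $H_j(w')=n^{-1}\sum_iw'_{ji}x_{ji}x_{ji}^{\mathrm T}$. For each $\delta'>0$ there is $\theta>0$ such that, with probability tending to one,
$$\Big\|\frac1m\sum_jH_j(w')^{-1}-M^{-1}\Big\|\le\delta',\qquad\Big\|\frac1m\sum_jH_j(w')-H\Big\|\le\delta'\tag{A.10}$$
for all arrays $w'\in[a,b]^N$ differing from $(w(\epsilon_{ji}))$ in at most $\theta n$ places per machine. The first bound follows from Lemma 4 with $f=0$ and (P) over a $1/4$-net, since all inverses are bounded on $\mathcal E$. The second follows from Bernstein's inequality on a net and (A.1).

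Choose $s>0$ with $\mathrm P(|\epsilon|\le s)\le\theta/4$. With probability tending to one, every machine has at most $\theta n/2$ errors in $[-s,s]$. If $\|\beta-\widehat\beta\|\le r$, then (A.2) places $\beta$, $\widehat\beta$, $\beta-d_j$ and $\beta-\bar d$ within $Cr$ of $\beta_0$. For any such point $\beta'$, at most $Cr^2n/s^2$ observations on a machine have $|x_{ji}^{\mathrm T}(\beta'-\beta_0)|\ge s$.

For small $r$, all but $\theta n$ residuals on machine $j$ therefore keep the sign of $\epsilon_{ji}$ along the segments joining these four points. Integrating the curvature along those segments gives arrays $w',w'',w'''$ covered by (A.10), with
$$H_j(w')d_j=g+\xi_j,\qquad g=\frac1m\sum_jH_j(w'')(\beta-\widehat\beta),\qquad2\mathcal B=\frac1m\sum_j\bar d^{\mathrm T}H_j(w''')\bar d .$$
Moreover, minimizing over the $d_j$ with their mean fixed gives
$$\mathcal A=\frac1m\sum_jd_j^{\mathrm T}H_j(w')d_j\ge\bar d^{\mathrm T}\Big(\frac1m\sum_jH_j(w')^{-1}\Big)^{-1}\bar d .$$
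Now (A.8) and (A.9) follow from (A.10).

For the last claim, put $e=\beta-\widehat\beta$. When $C\Lambda/\delta\le\|e\|\le r$, the error in (A.8) is at most $2\delta\|e\|$. If $\varrho_2>1$ and $\delta$ is small, $\|e\|$ grows geometrically until it exceeds $r$. If $\varrho_2\le1$, consider the cone $\|(e_2,\dots,e_p)\|\le|e_1|$. After one step, the first coordinate has size at least $(\varrho_1-3\delta)|e_1|$, and the others have norm at most $(1+3\delta)|e_1|$. For $6\delta<\varrho_1-1$, an orbit started on the first axis stays in the cone and grows until it leaves the ball. ∎

The last lemma uses Gordon's escape theorem [8], in the following form. Let $\mathcal S$ be a closed subset of the unit sphere of $\mathbb R^n$, let $W\sim\mathcal N(0,I_n)$, and suppose that $\ell=\mathrm E\sup_{u\in\mathcal S}u^{\mathrm T}W<k/\sqrt{k+1}$. Then a uniformly random subspace of codimension $k$ meets $\mathcal S$ with probability at most $3.5\exp\{-(k/\sqrt{k+1}-\ell)^2/18\}$.

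*Lemma 7:* In the setting of Theorem 3, let $\gamma>\gamma_{\rm ind}$. Fix $s\ge0$ and a unit vector $v$. On one machine, put $G=Xv$ and
$$\phi_i(u)=\psi(s\epsilon_i-G_i+u)-\psi(s\epsilon_i-G_i),\qquad h_s=\mathrm E\,w(s\epsilon_1-G_1).$$
Let $d^\circ$ solve $n^{-1}X^{\mathrm T}\phi(Xd^\circ)=h_sv$. Then $\eta\le v^{\mathrm T}d^\circ\le2-\eta$ w.o.p., with constants independent of $s$ and $v$.

*Proof of Lemma 7:* Put $\Psi(D)=\langle D,\phi(D)\rangle_n$. We first show that, for some $\eta_0\in(0,a]$, w.o.p.,
$$\Psi(Xd)>2h_s+\eta_0\quad\text{for every }d\text{ with }v^{\mathrm T}d=2.\tag{A.11}$$
Fix $c\in(1/\gamma,1/\gamma_{\rm ind})$ and let $\mathcal K=\{U\in\mathbb R^n:\Psi(2G+U)\le2h_s+\eta_0\}$. This set depends only on $(G,\epsilon)$.

*Step 1: Reflection.* Let $W\sim\mathcal N(0,I_n)$ be independent of the data. For $\sigma\ge0$, put $S=2G+\sigma W$ and $L=4/(4+\sigma^2)$. Both $G_i$ and $G_i-LS_i$ are standard normal, and their covariances with $S_i$ are $2$ and $-2$. Gaussian integration by parts, conditionally on $\epsilon_i$, gives
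$$\mathrm E[S_i\phi_i(LS_i)]=2h_s+2h_s=4h_s .$$
For $\delta\le a/2$ and a constant $\sigma_1$, let $\mathcal T$ be the event that
$$\|G\|_n^2-1,\qquad\|W\|_n^2-1,\qquad\langle G,W\rangle_n,\qquad\langle S,\phi(LS)\rangle_n-4h_s$$
all have absolute value at most $\delta$, for every $\sigma\in[0,\sigma_1]$. The summands $S_i\phi_i(LS_i)$ are bounded by $S_i^2$. Their average is Lipschitz in $\sigma$ when $\|G\|_n,\|W\|_n\le2$. Bernstein's inequality on a finite grid therefore shows that $\mathcal T$ holds w.o.p.

*Step 2: An angle bound.* We have $\Psi(D)\ge a\|D\|_n^2$ and
$$|\Psi(D)-\Psi(D')|\le(\|D\|_n+\|D'\|_n)\|D-D'\|_n.$$
On $\mathcal T$, the case $\sigma=0$ gives $\Psi(2G)\ge2h_s+\eta_0+a/2$. Hence every $U\in\mathcal K$ satisfies $u_0\le\|U\|_n\le u_1$, where $u_0,u_1>0$ depend only on $\tau$. Take $\sigma_1=2u_1$. We claim that on $\mathcal T$,
$$\langle U,W\rangle_n<\sqrt{1-c}\,\|U\|_n\|W\|_n\quad\text{for all }U\in\mathcal K.\tag{A.12}$$

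Suppose this fails for some $U$, and set $\sigma=\|U\|_n^2/\langle U,W\rangle_n$. Since $c<1/2$, we have $\sigma\in[u_0/2,2u_1]$. For $D=2G+U$,
$$\|S-D\|_n^2=\sigma^2\|W\|_n^2-\|U\|_n^2\le c\sigma^2\|W\|_n^2,\qquad(1-L)\|S\|_n^2\ge\sigma^2-C\delta .$$
Lemma 3 then gives
$$2\Psi(D)\ge4h_s+a(1-c\gamma_{\rm ind})u_0^2/4-C\delta .$$
For small $\eta_0$ and $\delta$, this contradicts $U\in\mathcal K$ and proves (A.12).

*Step 3: Escape.* By Markov's inequality, $\mathrm P(\mathcal T^c\mid G,\epsilon)\le1/n$ w.o.p. Fix such $(G,\epsilon)$. The set $\mathcal K$ is compact and avoids the origin. If it is nonempty, (A.12) shows that its radial projection onto the unit sphere has $\ell\le\sqrt{(1-c)n}+1$.

The subspace $\{Xd:d\perp v\}$ is uniformly distributed, is independent of $(G,\epsilon)$, and has codimension $n-p+1$. Since $1-c<1-1/\gamma$, Gordon's theorem shows that it misses $\mathcal K$ w.o.p. This is (A.11).

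*Step 4: The actual step.* Let $t=v^{\mathrm T}d^\circ$, so that $\Psi(Xd^\circ)=th_s$. On $\mathcal E_1$, we have $a\le h_s\le C\|d^\circ\|$ and $th_s\ge\|d^\circ\|^2/C$. Hence $t\ge\eta$.

Admissibility gives $\Psi(qD)\le q\{1+(q-1)_+/a\}\Psi(D)$ for all $q>0$. Taking $q=2/t$ and using (A.11), we obtain
$$2h_s+\eta_0<2h_s\{1+(2/t-1)_+/a\}.$$
Therefore $2/t-1>a\eta_0/2$, which gives the upper bound. ∎

For the sharpness statements we use the following error law. Let $V$ be uniform on $[1,2]$. For $\pi\in(0,1)$, let $\mathcal L(\pi)$ be the mixture of $(1-\tau)(1-\pi)V$ and $-\tau\pi V$ with probabilities $\pi$ and $1-\pi$. It has $\tau$-expectile zero, and its support is bounded and bounded away from zero.

*Proof of Theorem 1:* (I) Choose $c\in(1/\gamma,a)$, and work on $\mathcal E$ and the event of Lemma 5. Neither event depends on the penalty or the starting value. In any round, $U=D-\bar D$ belongs to $\mathcal U$, and $f=\phi(\bar D)+a\bar D$ has the form in Lemma 5 with $v=d=\bar d$. Lemmas 2 and 5 give
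$$\mathcal A-\mathcal B\ge a\|U\|_N^2-\sqrt c\,\|f\|_N\|U\|_N+\tfrac14\|f\|_N^2\ge\big(1-\sqrt{c/a}\big)\big(a\|U\|_N^2+\tfrac14\|f\|_N^2\big).$$
Since $|f|\ge2a|\bar D|$ coordinatewise, this is at least $(1-\sqrt{c/a})\,a^2\|D\|_N^2/2$. Lemma 1 applies.

(II) By symmetry, assume $\tau\ge1/2$. Let the first covariate be $q^{-1/2}B$, where $B$ is Bernoulli with mean $q$. Let the other covariates be standard normal and independent of each other and of $(B,\epsilon)$. Give $\epsilon$ the law $\mathcal L(1-q)$ when $B=1$ and $\mathcal L(q)$ when $B=0$.

For fixed $q$, Conditions (C2) and (C3) hold, and $M^{-1}H-I=\operatorname{diag}(\varrho_1,\varrho_2,\dots,\varrho_2)$ with $\varrho_2\ge0$. As $q\downarrow0$, we have $\kappa\to1/\{a(\gamma-1)\}$ and
$$\varrho_1=\frac{\mathrm E[w(\epsilon)\mid B=1]}{\mathrm E[w(\epsilon)/(1+\kappa w(\epsilon))\mid B=1]}-1\longrightarrow\frac b{a(\gamma-1)} .$$
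The limit exceeds one exactly when $\gamma<1/a$. Fix a sufficiently small $q$ and apply Lemma 6. ∎

*Proof of Theorem 2:* Here $w(\epsilon)$ is independent of $x$, so $H=hI$ and $M=I/(\gamma\kappa)$. Thus $I-M^{-1}H=-\varrho I$, and (A.8) proves (I). Since $M\prec H$, we have $\varrho>0$.

Put $k=\gamma h$. Then $\varrho<1$ is equivalent to $\kappa<2/k$. By (3.2) and monotonicity, this is equivalent to $2k\,\mathrm E[w/(k+2w)]>h$, and by (A.5) to $\gamma>\gamma(h)$. The reversed strict inequalities are equivalent in the same way. If $\varrho>1$, Lemma 6 gives instability.

If $\varrho<1$, take $\delta$ small. By (A.8), the ball of radius $r$ around $\widehat\beta$ is invariant under $T$ with probability tending to one. It also contains the ball of radius $r/2$ around $\beta_0$. Inside it, (A.9) gives
$$\mathcal A\ge\Big(\frac h{1+\varrho}-\delta\Big)\|\bar d\|^2,\qquad\mathcal B\le\frac{h+\delta}2\|\bar d\|^2 .$$
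Hence $\mathcal A-\mathcal B\ge\eta\mathcal A\ge\eta a\|D\|_N^2$, and Lemma 1 applies. ∎

*Proof of Theorem 3:* (I) Since $\gamma>\gamma_{\rm ind}\ge\gamma(h)$, Theorem 2 gives convergence from a ball of some fixed radius $r$ around $\beta_0$. We show that, with probability tending to one,
$$\|T(\beta)-\beta_0\|\le(1-\eta/2)\|\beta-\beta_0\|\quad\text{whenever }\|\beta-\beta_0\|\ge r,\tag{A.13}$$
where $\eta$ is the constant in Lemma 7.

Write $\beta=\beta_0+v/s$, with $\|v\|=1$ and $0<s\le1/r$. By positive homogeneity of $\psi$,
$$s\nabla Q_N(\beta)=g(s,v):=-\frac1N\sum_{j,i}\psi(s\epsilon_{ji}-x_{ji}^{\mathrm T}v)\,x_{ji}.$$
Gaussian integration by parts gives $\mathrm Eg(s,v)=h_sv$. Let $d_j^\circ(s,v)$ be the solution in Lemma 7 on machine $j$, and let $\bar d^\circ$ be the average of these solutions. Multiplying (A.2) by $s$ and using strong monotonicity gives
$$\|s\bar d-\bar d^\circ\|\le C\{\|g(s,v)-h_sv\|+\Lambda/r\}.\tag{A.14}$$

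With probability tending to one, $\mathcal E$ holds and $\|\epsilon\|_N\le C$. On that event, $g(s,v)$, $h_sv$ and $\bar d^\circ(s,v)$ are $C$-Lipschitz in $(s,v)$. For $\bar d^\circ$, this follows from strong monotonicity, because changing $(s,v)$ to $(s',v')$ changes $\phi_i(u)$ by at most $2|s-s'||\epsilon_i|+2|x_i^{\mathrm T}(v-v')|$.

Take a $\delta$-net of $[0,1/r]\times\{\|v\|=1\}$ of size $e^{Cp}$. With probability tending to one, the following three statements hold at all its points.

1. *The gradient is near its mean:* $\|g(s,v)-h_sv\|\le\delta$. The vector $g(s,v)-s\nabla Q_N(\beta_0)$ is an average of $N$ independent vectors with uniformly sub-exponential marginals. Bernstein's inequality on a net applies because $p/N\to0$. Also, $\|\nabla Q_N(\beta_0)\|\xrightarrow{\mathrm P}0$.

2. *The step along $v$ is controlled:* $|1-v^{\mathrm T}\bar d^\circ|\le1-\eta+C\delta$. This follows from Lemma 7, (P), and the bound $\|d_j^\circ\|\le C$ on $\mathcal E$.

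3. *The other components average out:* the component of $\bar d^\circ$ orthogonal to $v$ has norm at most $\delta$. The orthogonal components of $\mathbf 1_{\mathcal E_j}d_j^\circ$ are independent, bounded, and invariant in law under orthogonal maps fixing $v$. Their marginals are thus centered and sub-Gaussian with variance proxy $C/p$. Each marginal of their average exceeds $\delta/2$ with probability at most $e^{-mp\delta^2/C}$. A union bound over nets suffices because $m\to\infty$.

By the Lipschitz bounds and (A.14),
$$\|v-s\bar d\|\le1-\eta+C\delta+C\Lambda/r$$
for all $(s,v)$. Taking $\delta$ small proves (A.13).

Every orbit therefore enters the ball from which Theorem 2 gives convergence. This settles SCAD. For the adaptive LASSO, $\|\widehat\beta^{(AL)}-\widehat\beta\|\le C\Lambda$, so $\|\widehat\beta^{(AL)}-\beta_0\|\le r/2$ with probability tending to one. From $t=1$ up to the time of entry, (A.13) gives
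$$\|\beta^{(t)}-\widehat\beta^{(AL)}\|\le3(1-\eta/2)^{t-1}\|\beta^{(0)}-\widehat\beta^{(AL)}\|.$$
Combining this with the local bound proves (3.1).

(II) If $\tau\ne1/2$, then $a<1/\gamma_{\rm ind}<b$, so some $\pi\in(0,1)$ gives $h=1/\gamma_{\rm ind}$. If $\tau=1/2$, every $\pi$ does. For errors with law $\mathcal L(\pi)$, we have $\gamma(h)=\gamma_{\rm ind}$, and Theorem 2 gives instability at every $\gamma<\gamma_{\rm ind}$. ∎

## REFERENCES

[1] B. Bartan and M. Pilanci, "Distributed averaging methods for randomized second order optimization," 2020, *arXiv:2002.06540*.

[2] F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin, "Generalized quantiles as risk measures," *Insurance: Math. Econ.*, vol. 54, pp. 41–48, 2014.

[3] M. Dereziński and M. W. Mahoney, "Distributed estimation of the inverse Hessian by determinantal averaging," in *Proc. Neural Inf. Process. Syst.*, 2019.

[4] E. Dobriban and Y. Sheng, "Distributed linear regression by averaging," *Ann. Statist.*, vol. 49, no. 2, pp. 918–943, 2021.

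[5] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Nat. Acad. Sci. USA*, vol. 110, no. 36, pp. 14557–14562, 2013.

[6] J. Fan, Y. Guo, and K. Wang, "Communication-efficient accurate statistical estimation," *J. Amer. Stat. Assoc.*, vol. 118, no. 542, pp. 1000–1010, 2023.

[7] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Stat. Assoc.*, vol. 96, no. 456, pp. 1348–1360, 2001.

[8] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis* (Lecture Notes in Mathematics, vol. 1317). Springer, 1988, pp. 84–106.

[9] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Stat. Assoc.*, vol. 114, no. 526, pp. 668–681, 2019.

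[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, no. 4, pp. 819–847, 1987.

[12] Y. Pan and Z. Liu, "Efficient distributed learning for large-scale expectile regression with sparsity," *IEEE Access*, vol. 9, 2021, doi: 10.1109/ACCESS.2021.3075686.

[13] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Commun. Pure Appl. Math.*, vol. 62, no. 12, pp. 1707–1739, 2009.

[14] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," in *Proc. Int. Conf. Mach. Learn.*, 2014, pp. 1000–1008.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[16] J. Wang, M. Kolar, N. Srebro, and T. Zhang, "Efficient distributed learning with sparsity," in *Proc. Int. Conf. Mach. Learn.*, 2017, pp. 3636–3645.

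[17] X.-T. Yuan and P. Li, "On convergence of distributed approximate Newton methods: Globalization, sharper bounds and beyond," *J. Mach. Learn. Res.*, vol. 21, 2020.

[18] F. Zhang and M. Pilanci, "Optimal shrinkage for distributed second-order optimization," in *Proc. Int. Conf. Mach. Learn.*, 2023.

[19] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Stat. Assoc.*, vol. 101, no. 476, pp. 1418–1429, 2006.

[20] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Ann. Statist.*, vol. 36, no. 4, pp. 1509–1533, 2008.
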